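\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{assumption}{H\!\!}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{A Short Convergence Proof of Optimistic AMSGrad\\ for Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a self-contained proof, about a page long, of the nonconvex rate $\mathcal{O}(\sqrt{d/N}+d/N)$ that Wang, Li, Karimi and Li~\cite{WLKL} state for $N$ steps of \textsc{OPT-AMSGrad} in dimension $d$.
A single identity accounts for the momentum, the decreasing stepsize and the correlation between the gradient and its adaptive scaling.
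The proof needs fewer assumptions than the original.
The original statement is false with its printed constants, so what we prove is a corrected version.
Its leading constant is at most four times the printed one, and its lower-order constant has the best possible power of the initialization $\epsilon$.
When the guesses are bounded combinations of past gradients, the same argument removes $\epsilon$ altogether.
\end{abstract}

\section{Introduction}

Neural networks are commonly trained by methods that combine momentum with a separate learning rate for each coordinate, such as \textsc{Adam}~\cite{KB} and \textsc{AMSGrad}~\cite{RKK}.
Wang, Li, Karimi and Li~\cite{WLKL} add an ingredient from optimistic online learning~\cite{Chiang,RS}: before asking for a gradient, their method \textsc{OPT-AMSGrad} moves along a guess of it.
Their main result, Theorem~2 of~\cite{WLKL}, bounds the expected squared gradient norm of a smooth nonconvex objective.
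Its proof takes three lemmas and several pages of estimates, through which two consecutive gradients and two consecutive guesses have to be carried.

The usual analysis of an adaptive method expresses the step in terms of the gradient, and then controls the resulting differences of \emph{inverse} scalings.
We instead express the gradient in terms of the step:
\[
\text{gradient}=\text{previous scaling}\times\text{step}+\text{increase of the scaling}\times\text{bounded factor}.
\]
The previous scaling is known before the gradient is drawn, and the increases telescope.
The guesses do not occur in this identity.

\vspace{0.1in}
This note makes three \textbf{contributions}.
\begin{itemize}
\item We prove the rate of~\cite{WLKL} from this identity and two scalar inequalities (Theorem~\ref{thm:main}).
The proof covers all $\beta_1,\beta_2\in[0,1)$ and all nonincreasing stepsizes. It uses neither bounded iterates nor an angle condition on the guesses.
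\item We deduce a bound free of $\epsilon$ for guesses dominated by past gradients, and for \textsc{AMSGrad} itself (Corollary~\ref{cor:free}).
\item We show that the printed statement has to be corrected in the scale of the stepsizes, in a numerical factor, and in the power of $\epsilon$ (Proposition~\ref{prop:sharp}).
These examples play no part in the convergence proof.
\end{itemize}

\textbf{Notations:}
Products, quotients, roots, maxima, absolute values and inequalities of vectors are taken coordinate by coordinate, and $x[i]$ is the $i$-th coordinate of $x$.
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm.
The horizon $N$ is called $T_{\sf M}$ in~\cite{WLKL}, whose results we cite by their numbers in the arXiv version.

\section{Preliminaries}

\textbf{Stochastic optimization.}\hspace{0.1cm}
The objective is $f(w)=\EE[f(w,\xi)]$ on $\mathbb{R}^d$, with $\nabla f(w)=\EE[\nabla f(w,\xi)]$.
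At step $t$ the method receives $g_t=\nabla f(w_t,\xi_t)$ for a fresh sample or mini-batch $\xi_t$.
Let $\F_t$ be the information available after step $t$. Then $w_t$ is $\F_{t-1}$-measurable and $\EE[g_t\mid\F_{t-1}]=\nabla f(w_t)$.
The starting point $w_1$ and the stepsizes $\eta_t>0$ are deterministic.
As in~\cite{GL,WLKL}, progress is measured by $\EE\|\nabla f(w_T)\|^2$, where the index $T\in\{1,\dots,N\}$ is independent of the run and $P(T=t)$ is proportional to $\eta_t$.

\vspace{0.1in}
\textbf{Virtual iterates.}\hspace{0.1cm}
We borrow two standard devices.
The first removes heavy-ball momentum by evaluating $f$ along an extrapolated sequence~\cite{GFJ,Yan}; it is applied to adaptive methods in~\cite{Chen,Zhou,WLKL}.
The second, from perturbed iterate analysis and error feedback~\cite{Mania,SK}, regards the point where the gradient is computed as a small perturbation of that sequence.

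\section{The \textsc{OPT-AMSGrad} Algorithm}

Algorithm~\ref{alg:opt} recalls the method.
The vector $m_{t+1}$ is an $\F_t$-measurable guess of $g_{t+1}$.
Replacing $h_{t+1}$ by $0$ gives \textsc{AMSGrad}.

\begin{algorithm}[H]
\caption{\textsc{OPT-AMSGrad}~\cite{WLKL}}\label{alg:opt}
\begin{algorithmic}[1]
\STATE Start from $\tilde w_1=w_1$, $\theta_0=0$ and $\hat v_0=v_0=\epsilon\mathbf{1}$ with $\epsilon>0$.
\FOR{$t=1$ to $N$}
\STATE $\theta_t=\beta_1\theta_{t-1}+(1-\beta_1)g_t$ and $h_{t+1}=\beta_1\theta_{t-1}+(1-\beta_1)m_{t+1}$.
\STATE $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$ and $\hat v_t=\max(\hat v_{t-1},v_t)$.
\STATE $\tilde w_{t+1}=\tilde w_t-\eta_t\theta_t/\sqrt{\hat v_t}$.
\STATE $w_{t+1}=\tilde w_{t+1}-\eta_th_{t+1}/\sqrt{\hat v_t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The optimistic moves do not accumulate, since line 5 starts from $\tilde w_t$ and not from $w_t$.
We therefore build the virtual sequence from $\tilde w_t$ alone.

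\section{Convergence Analysis}

We first state the bound and then compare it with the one printed in~\cite{WLKL}.
Complete proofs are in the appendices.

\subsection{Finite-Time Bound for Nonconvex Objectives}

The assumptions of~\cite{WLKL} are the following.

\begin{assumption}\label{H1}
The iterates of the run satisfy $\|w_t\|_\infty\le W$ almost surely, for some constant $W$.
\end{assumption}
\begin{assumption}\label{H2}
The gradient $\nabla f$ is $L$-Lipschitz. In particular, $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$.
\end{assumption}
\begin{assumption}\label{H3}
The guesses satisfy $\|m_t\|\le\|g_t\|$ and $0<\langle m_t,g_t\rangle=a_t\|g_t\|^2$ with $a_t\in(0,1]$.
\end{assumption}
\begin{assumption}\label{H4}
For all $w$ and $\xi$, $\|\nabla f(w,\xi)\|<\M$.
\end{assumption}

Throughout we take $\epsilon\le\M^2$. This is implicit in Lemma~1 of~\cite{WLKL}, and can always be arranged by enlarging $\M$.
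We measure the decrease of the objective by the same quantity as that paper,
\[
\Delta f=f(w_1)-f(\overline w_{N+1}),\qquad\text{where}\quad
\overline w_{N+1}=\frac{w_{N+1}-\beta_1\tilde w_N}{1-\beta_1}.
\]
Since $\Delta f$ is random, our bounds use $\Delta=\max(0,\EE[\Delta f])$, which is at most $f(w_1)-\inf f$. We also set
\[
K=\frac{1+\beta_1}{(1-\beta_1)\sqrt{1-\beta_2}}\ge1,\qquad R=\frac{\M}{(1-\beta_1)\sqrt\epsilon},\qquad \eta_0=\eta_1 .
\]

\begin{Theorem}\label{thm:main}
Assume H\ref{H2}, H\ref{H4} and $\|m_t\|\le\M$ for all $t$; these conditions hold under H\ref{H1}--H\ref{H4}.
For any $\beta_1,\beta_2\in[0,1)$ and any $\eta_1\ge\dots\ge\eta_N>0$, Algorithm~\ref{alg:opt} satisfies
\begin{equation}\label{eq:general}
\EE\|\nabla f(w_T)\|^2\le\frac{\M}{\sum_{t=1}^N\eta_t}
\left[2\Delta+K^2Ld\sum_{t=1}^N\eta_{t-1}^2+(8K^2d+2R)\M\eta_1+\frac{L^2R^2}{\sqrt\epsilon}\sum_{t=1}^N\eta_{t-1}^3\right].
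\end{equation}
In particular, the stepsize $\eta_t=1/\sqrt{dN}$ gives
\begin{equation}\label{eq:rate}
\EE\|\nabla f(w_T)\|^2\le C_1\sqrt{\frac dN}+\frac{C_2}{N}
\end{equation}
with
\[
C_1=\M(2\Delta+K^2L),\qquad C_2=(8K^2d+2R)\M^2+\frac{\M L^2R^2}{d\sqrt\epsilon}.
\]
\end{Theorem}

This is the rate $\mathcal{O}(\sqrt{d/N}+d/N)$ announced in~\cite{WLKL}, at the stepsize chosen in the proof given there.
Strictly decreasing schedules work too. For example, by~\eqref{eq:general} the linear decay $\eta_t=(1-\frac{t-1}{N})/\sqrt{dN}$ gives~\eqref{eq:rate} with both constants doubled.

If constants that do not grow with $d$ are preferred, one may delete $8K^2\M^2d$ from $C_2$ and add $8K^2\M^2$ to $C_1$.
Indeed, $d/N\le\sqrt{d/N}$ when $d\le N$, and when $d>N$ the new bound exceeds the trivial bound $\M^2$.

The initialization $\epsilon$ appears only because a guess may be large in a coordinate where all gradients have been small.
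Excluding this removes it.

\begin{Corollary}\label{cor:free}
Assume H\ref{H2} and H\ref{H4}, and let $\beta_1,\beta_2\in[0,1)$ and $\eta_t=1/\sqrt{dN}$.
If $|m_{t+1}|\le\rho\max_{j\le t}|g_j|$ for some $\rho\ge1$ and all $t\geq 1$, then
\[
\EE\|\nabla f(w_T)\|^2\le\M\left(2\Delta+\rho K^2(3L+10\M)\right)\sqrt{\frac dN}.
\]
The same bound holds for \textsc{AMSGrad}, with $\rho=1$.
\end{Corollary}

The condition holds for $m_{t+1}=g_t$.
It also holds for any linear combination of past gradients, such as the extrapolation used in the experiments of~\cite{WLKL}, provided the coefficients have $\ell_1$ norm at most $\rho$.

\subsection{Checking the Constants of the Original Statement}

Theorem~2 of~\cite{WLKL} asserts~\eqref{eq:rate} under H\ref{H1}--H\ref{H4} and $\beta_1<\beta_2$, for unspecified decreasing stepsizes, with the constants
\begin{align*}
\tilde C_1&=\frac{\M}{D}\left[\Delta f+\frac{a(1-\beta_1)^2+2L}{1-\beta_2}
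+\frac{4L\beta_1^2(1+\beta_1^2)}{(1-\beta_1)(1-\beta_2)(1-\beta_1/\beta_2)}\right],\\
\tilde C_2&=\frac{\M^2\beta_1(1-2a+a\beta_1)}{(1-\beta_1)D}\,\|\hat v_0^{-1/2}\| .
\end{align*}
Here $a=\min_ta_t$ and $D=1+\beta_1+a(1-\beta_1)\in(1,2]$.
Read $\Delta f$ as $\Delta$.
We have $1-\beta_1/\beta_2\le1-\beta_1$, and $(1+\beta_1)^2\le3((1-\beta_1)^2+2\beta_1^2)$ by the Cauchy--Schwarz inequality. Hence
\[
\tilde C_1\ge\frac{\M\Delta}{2}+\M L\,\frac{(1-\beta_1)^2+2\beta_1^2}{(1-\beta_1)^2(1-\beta_2)}
\ge\frac{\M\Delta}{2}+\frac{\M K^2L}{3}\ge\frac{C_1}{4}.
\]
Thus $C_1\le4\tilde C_1$ whatever the quality $a$ of the guesses. Our constants do not involve $a$, and we claim no speedup from accurate guesses.

Theorem~\ref{thm:main} makes the role of the stepsizes explicit, loses a numerical factor in $C_1$, and has $C_2$ of order $\epsilon^{-3/2}$ where $\tilde C_2$ has order $\epsilon^{-1/2}$.
A change of each kind is unavoidable.

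\begin{Proposition}\label{prop:sharp}
Let $\beta_1=0$ and $\beta_2=1/2$. There are instances satisfying H\ref{H1}--H\ref{H4} with the following properties.
\begin{itemize}
\item[(i)] With $\eta_t=2^{-t}$, we have $\EE\|\nabla f(w_T)\|^2=1$ for all $N$, while the printed bound tends to $0$.
\item[(ii)] With $\eta_t=1/\sqrt{dN}$ and any given $\M>1$, we have $\EE\|\nabla f(w_T)\|^2=1$ for all $N$, while the printed bound tends to $\M/2$.
\item[(iii)] For every $N$, with $d=L=\M=2$, $\eta_t=1/\sqrt{dN}$ and $\epsilon=1/(2\pi\sqrt{2N})$, we have $\Delta=0$ and $\EE\|\nabla f(w_T)\|^2\ge\sqrt\epsilon/2$.
Any constants for which~\eqref{eq:rate} holds on this instance therefore satisfy
\[
C_2\ge\frac{1}{16\pi^2\epsilon^{3/2}}-\frac{C_1}{2\pi\epsilon}.
\]
\end{itemize}
\end{Proposition}

By (ii), the printed bound must be enlarged by a factor of at least $2$, even for exact guesses.
By (iii), if the leading constant is free of $\epsilon$ and both constants are bounded uniformly in $a$ and $W$, as the printed ones are, then the exponent $3/2$ cannot be lowered.

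\section{Comparison to related proofs}

\textbf{Comparison to the original proof~\cite{WLKL}.}\hspace{0.1in}
We know of no other proof of this rate for \textsc{OPT-AMSGrad}.
The virtual sequence of~\cite{WLKL} includes the optimistic move, so its increment involves $g_t-\beta_1m_t+\beta_1g_{t-1}+m_{t+1}$.
The resulting inner products are what call for the angle condition in H\ref{H3}, and the last second-order term is estimated there only for $\beta_1=0$.
In our proof the guesses enter only through a bound on the distance to the virtual sequence.

\vspace{0.1in}
\textbf{Comparison to analyses of \textsc{AMSGrad}~\cite{Chen,Zhou,AMMC}.}\hspace{0.1in}
Without guesses, nonconvex rates were obtained by Chen et al.~\cite{Chen} and Zhou et al.~\cite{Zhou}.
The rate $\mathcal{O}(\sqrt{d/N}+d/N)$ is due to~\cite{Zhou}, which also has refinements for sparse gradients that we do not pursue.
The closest earlier simplification is that of Alacaoglu et al.~\cite{AMMC}, who replace the virtual sequence by a decomposition of the momentum.
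The bounds of~\cite{Zhou,AMMC} require $\beta_1^2<\beta_2$, which comes from a lemma on geometrically weighted sums. They also contain a term of order $d/\sqrt\epsilon$, which comes from telescoping $\hat v_t^{-1/2}$.
Here the lemma is replaced by the observation that $\hat v_t/(1-\beta_2)$ dominates every past $g_j^2$.
Momentum and adaptivity leave one remainder between them, and it is summed by telescoping $\hat v_t^{1/2}$, which is at most $\M$.

\vspace{0.1in}
\textbf{Comparison to analyses of other adaptive methods.}\hspace{0.1in}
Replacing the current scaling by a predictable one is a standard idea.
D\'efossez et al.~\cite{DBBU}, building on~\cite{WWB}, use it in their simple proof for \textsc{Adam} and \textsc{AdaGrad}. That proof has two lemmas, treats momentum in a separate argument, and leaves a factor $\log(1/\epsilon)$.
B.~Wang et al.~\cite{WZMC} use the previous scaling for \textsc{AdaGrad}. They too bound the error through the increase of the scaling, and then absorb it with an auxiliary potential.
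Dereich and Jentzen~\cite{DJ} obtain bounds uniform in $\epsilon$ for \textsc{RMSprop}, under a Polyak--\L{}ojasiewicz inequality and a nondegeneracy condition on the noise.
We have not seen the identity~\eqref{eq:key} used as in Appendix~\ref{app:main}, nor the bound of Corollary~\ref{cor:free}, in earlier work.

\section{Conclusion}

The nonconvex rate of \textsc{OPT-AMSGrad} rests on three facts: the scaling increases, each coordinate of a virtual step is bounded by a multiple of the stepsize, and gradients are computed near the virtual sequence.
Once the gradient is written in terms of the step, these facts give the theorem directly, with the optimal power of $\epsilon$ in the lower-order term.

\clearpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{The identity.}
For $0\le t\le N$, define
\[
s_t=\frac{\sqrt{\hat v_t}}{\eta_t},\qquad p_t=\frac{\theta_t}{(1-\beta_1)s_t},\qquad z_{t+1}=\tilde w_{t+1}-\beta_1p_t .
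\]
These vectors are $\F_t$-measurable, and $z_1=w_1$.
For $t\ge1$ we have $\tilde w_{t+1}=\tilde w_t-(1-\beta_1)p_t$, so the virtual step is $u_t:=z_t-z_{t+1}=p_t-\beta_1p_{t-1}$.
The recursion for $\theta_t$ reads $g_t=s_tp_t-\beta_1s_{t-1}p_{t-1}$, that is,
\begin{equation}\label{eq:key}
\boxed{\,g_t=s_{t-1}u_t+(s_t-s_{t-1})p_t\,}
\end{equation}
By construction $s_t\ge s_{t-1}$ and $\sqrt\epsilon\le\eta_ts_t\le\M$.
Since $\theta_t$ is a convex combination of $0,g_1,\dots,g_t$, we have $|\theta_t|\le\max_{j\le t}|g_j|\le\sqrt{\hat v_t/(1-\beta_2)}$ and $\|\theta_t\|,\|h_{t+1}\|\le\M$.
Together with $w_{t+1}-z_{t+1}=\beta_1p_t-h_{t+1}/s_t$, this gives
\begin{equation}\label{eq:sizes}
|p_t|\le\frac{K\eta_t}{1+\beta_1},\qquad |u_t|\le K\eta_{t-1},\qquad\|w_t-z_t\|\le R\eta_{t-1}.
\end{equation}

\textbf{One coordinate.}
Fix $t$ and $i$, and write $\eta=\eta_{t-1}$, $s=s_{t-1}[i]$, $\mu=\nabla f(w_t)[i]$ and $q=\EE[u_t[i]\mid\F_{t-1}]$.
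Conditioning~\eqref{eq:key} on $\F_{t-1}$ yields
\[
\mu=sq+r,\qquad\text{where}\quad|q|\le K\eta\quad\text{and}\quad|r|\le K\eta_t\,\EE\big[s_t[i]-s_{t-1}[i]\bigm|\F_{t-1}\big].
\]
For any real $\delta$, using $|\mu|\le\M$ in the first line and $(sq+\delta)^2\ge0$ in the second,
\begin{align*}
\mu^2&=s^2q^2+2\mu r-r^2\ \le\ s^2q^2+2\M|r|,\\
(\mu+\delta)q&=sq^2+\delta q+rq\ \ge\ \frac{sq^2}{2}-\frac{\delta^2}{2s}-K\eta|r| .
\end{align*}
As $\sqrt\epsilon\le\eta s\le\M$ and $K\ge1$, these combine into
\begin{equation}\label{eq:scalar}
\frac{\eta\mu^2}{2\M}\ \le\ \frac{sq^2}{2}+\eta|r|\ \le\ (\mu+\delta)q+2K\eta|r|+\frac{\eta\delta^2}{2\sqrt\epsilon}.
\end{equation}

\textbf{Summation.}
Take for $\delta$ the $i$-th coordinate of $\nabla f(z_t)-\nabla f(w_t)$, an $\F_{t-1}$-measurable vector of norm at most $LR\eta_{t-1}$.
Summing~\eqref{eq:scalar} over $i$, taking expectations and using $\eta_t\le\eta_{t-1}$ on the left, we get
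\begin{equation}\label{eq:onestep}
\frac{\eta_t}{2\M}\EE\|\nabla f(w_t)\|^2\le\EE\langle\nabla f(z_t),u_t\rangle+2K^2\eta_{t-1}\eta_t\,\EE\|s_t-s_{t-1}\|_1+\frac{L^2R^2\eta_{t-1}^3}{2\sqrt\epsilon}.
\end{equation}
The first two terms on the right have telescoping bounds. By H\ref{H2} and~\eqref{eq:sizes}, and by the definition of $s_t$,
\begin{align}
\langle\nabla f(z_t),u_t\rangle&\le f(z_t)-f(z_{t+1})+\tfrac12K^2Ld\,\eta_{t-1}^2,\label{eq:tel1}\\
0\le\eta_{t-1}\eta_t(s_t-s_{t-1})&\le\eta_1\big(\sqrt{\hat v_t}-\sqrt{\hat v_{t-1}}\big)+\M(\eta_{t-1}-\eta_t).\label{eq:tel2}
\end{align}
The sum of~\eqref{eq:tel2} over $t$ is at most $2\M\eta_1$ in each coordinate. Therefore
\[
\frac1\M\sum_{t=1}^N\eta_t\EE\|\nabla f(w_t)\|^2\le2\EE[f(w_1)-f(z_{N+1})]+K^2Ld\sum_{t=1}^N\eta_{t-1}^2+8K^2d\M\eta_1+\frac{L^2R^2}{\sqrt\epsilon}\sum_{t=1}^N\eta_{t-1}^3 .
\]
Finally, $z_{N+1}-\overline w_{N+1}=h_{N+1}/((1-\beta_1)s_N)$ has norm at most $R\eta_1$, and $f$ is $\M$-Lipschitz.
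So $\EE[f(w_1)-f(z_{N+1})]\le\Delta+\M R\eta_1$.
This proves~\eqref{eq:general}, and~\eqref{eq:rate} follows by substitution.
\end{proof}

\section{Proof of Corollary~\ref{cor:free}}

\begin{proof}
Let $\eta=1/\sqrt{dN}$.
For both algorithms $|h_{t+1}|\le\rho\max_{j\le t}|g_j|$, so $|h_{t+1}/s_t|\le\rho\eta/\sqrt{1-\beta_2}$.
The formulas for $w_t-z_t$ and $z_{N+1}-\overline w_{N+1}$ in Appendix~\ref{app:main} then show that these vectors have norm at most $\rho K\eta\sqrt d$.

The bounds on $p_t$ and $u_t$, and hence~\eqref{eq:scalar}, \eqref{eq:tel1} and~\eqref{eq:tel2}, use no bound on the guesses.
Apply~\eqref{eq:scalar} with $\delta=0$.
This gives~\eqref{eq:onestep} without its last term and with $\nabla f(w_t)$ in place of $\nabla f(z_t)$.
By H\ref{H2},
\[
\langle\nabla f(w_t),u_t\rangle\le\langle\nabla f(z_t),u_t\rangle+\rho K^2Ld\eta^2 .
\]
Summing over $t$ with~\eqref{eq:tel1} and~\eqref{eq:tel2}, we obtain
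\[
\EE\|\nabla f(w_T)\|^2\le\M\big(2\Delta+(1+2\rho)K^2L\big)\sqrt{\frac dN}+\frac{(8K^2d+2\rho K\sqrt d)\M^2}{N}.
\]
If $d\le N$, the last term is at most $10\rho K^2\M^2\sqrt{d/N}$, and the claim follows.
If $d>N$, the claimed bound exceeds $\M^2$ and holds by H\ref{H4}.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Since $\beta_1=0$, we have $\theta_t=g_t$, $h_{t+1}=m_{t+1}$, $\overline w_{N+1}=w_{N+1}$ and $\tilde C_2=0$.
Each run below starts at $w_1=0$ and makes finitely many bounded steps, so H\ref{H1} holds. The value of $W$ enters none of the bounds.

\vspace{0.1in}
\textbf{Parts (i) and (ii).}
Take $d=1$, $f(w,\xi)=w$, $m_t=g_t=1$, $\epsilon=L=1$ and any $\M>1$.
Then H\ref{H2}--H\ref{H4} hold with $a=1$, and $\hat v_t=1$ for all $t$. Hence
\[
\Delta f=\eta_N+\sum_{t=1}^N\eta_t,\qquad\tilde C_1=\frac\M2(\Delta f+6).
\]
For $\eta_t=2^{-t}$ we get $\Delta f=1$, so $\tilde C_1/\sqrt N\to0$.
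For $\eta_t=1/\sqrt N$ we get $\Delta f=(N+1)/\sqrt N$, so $\tilde C_1/\sqrt N\to\M/2$.

\vspace{0.1in}
\textbf{Part (iii).}
Put $\sigma=\sqrt\epsilon$, so that the stepsize is $\eta=2\pi\sigma^2$ and $\sigma^2<1/8$.
Let the $\xi_t\in\{-1,1\}$ be independent with mean $b=\sqrt{\sigma/2}$. For $w=(x,y)$, let
\[
f(w,\xi)=\sigma x-2\sigma^2\sin(x/\sigma)+\xi y .
\]
The Hessian has norm at most $2$, and $\|\nabla f(w,\xi)\|^2\le9\sigma^2+1<4$. So H\ref{H2} and H\ref{H4} hold with $L=\M=2$.

We choose guesses that keep $x_t$ in $2\pi\sigma\mathbb{Z}$, where the slope in $x$ is opposite to the overall trend.
Suppose that $x_1,\dots,x_t$ lie in this lattice.
Then $g_j=(-\sigma,\xi_j)$ and $\hat v_j[1]=\sigma^2$ for $j\le t$, so $\tilde w_{t+1}[1]=t\eta$.
The guess $m_{t+1}=(-\lambda_{t+1},0)$ gives
\[
x_{t+1}=t\eta+2\pi\sigma\lambda_{t+1},
\]
and exactly one $\lambda_{t+1}\in(0,1]$ puts this point in the lattice.
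Set also $\lambda_1=1$.
These guesses are deterministic. They satisfy H\ref{H3}, because $\langle m_t,g_t\rangle=\lambda_t\sigma>0$ and $\|m_t\|\le1\le\|g_t\|$.
At every iterate, $\|\nabla f(w_t)\|^2\ge b^2=\sqrt\epsilon/2$.

In the second coordinate, $\hat v_t[2]=1-2^{-t}(1-\epsilon)\ge1/2$ is deterministic for $t\ge1$, so $\EE[y_{N+1}]\ge-\sqrt2N\eta b$.
Since $x_{N+1}\ge N\eta$ and the sine vanishes on the lattice,
\[
\EE[f(w_{N+1})]=\sigma x_{N+1}+b\,\EE[y_{N+1}]\ge N\eta\,(\sigma-\sqrt2\,b^2)>0=f(w_1).
\]
Thus $\Delta=0$.
Inequality~\eqref{eq:rate} now forces $C_2\ge N\sqrt\epsilon/2-C_1\sqrt{2N}$, which is the stated bound because $N=1/(8\pi^2\epsilon^2)$.
\end{proof}

\end{document}
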